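\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathtt{tr}}
\newcommand{\cs}{\mathrm{cs}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tri}{\mathcal{T}}

\title{How Conservative Is Covariance Steering?\\ A Converse of Sharp Order for Linear Gaussian Systems\\ with Two-Sided Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work compares covariance steering with arbitrary causal nonlinear control for linear systems with $n$ states, additive Gaussian noise, perfect state information, and two-sided linear constraints.
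We show that if any policy meets the constraints, then affine state feedback meets them after they are widened by a factor $O(\sqrt n)$.
The system may be time-varying, and the factor does not depend on the horizon, the number of inputs, the number of constraints, or the risk.
The result holds for conditional value-at-risk constraints at every level, and for chance constraints whose risk is below an explicit inverse polynomial in the total number of constraints.
It concerns feasibility, not cost.
The order $\sqrt n$ is attained by time-invariant systems with one input.
For stabilizable time-invariant systems that start at the origin and must stay in a bounded polytope symmetric about it, we also solve the infinite-horizon chance-constrained problem in the limit of small risk.
A deterministic game gives the exact feasibility threshold, and above this threshold the constraints can be met with vanishing extra quadratic cost.
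\end{abstract}

\section{Introduction}

Stochastic model predictive control (SMPC) aims to keep a noisy system within its constraints with high probability.
Optimization over all feedback policies is generally intractable, so most schemes plan with affine ones.
Okamoto and Tsiotras~\cite{OT} based such a scheme on finite-horizon covariance steering and on covariance assignment theory~\cite{CS}.
Their design starts from an assignable covariance, that is, the stationary covariance of a linear feedback loop, which must be small enough to satisfy the chance constraints.
The infinite-horizon problem that they set out to solve, however, places no restriction on the controller.
This leaves a basic question.
When no assignable covariance fits the constraints, is the specification impossible, or could a nonlinear controller meet it with a wide margin?

Later work has considerably strengthened the affine theory.
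Recursive feasibility and closed-loop constraint satisfaction with optimized gains are established in~\cite{KT,Bartos}, and risk-averse constraints are treated in~\cite{Schiessl}.
Stationary linear gains can be designed by semidefinite programming~\cite{SGM}.
Affine state feedback is optimal for covariance steering without chance constraints~\cite{LRT}.
With chance constraints, Kumagai and Oguri~\cite{KO} show that it is as good as affine feedback with memory, and they leave the comparison with general policies open.

Such comparisons have been studied in robust optimization.
Affine policies are optimal for certain scalar multistage problems~\cite{BIP}, and they lose at most a factor $O(\sqrt m)$ in a class of two-stage problems with $m$ constraints~\cite{BG}.
Their suboptimality in a given control problem can be bounded numerically~\cite{HGK}.
For small noise, escape probabilities have been related to differential games~\cite{DK} and optimized over linear controllers~\cite{MR}.
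To our knowledge, none of these results bounds the advantage of nonlinear feedback under Gaussian noise in terms of the state dimension alone.

The main difficulty is that a nonlinear controller can change the shape of a distribution.
Linear feedback can match its second moments, but this says little about its tails, and the resulting comparison deteriorates as the risk tends to zero.
Replacing its reachable sets by ellipsoids may lose a factor at every time step.
We argue by duality instead.
We find a weighted average of the constrained variables that contains a Gaussian term which no policy can influence, and we prove that this term is large.

The contributions are as follows.
First, for any time-varying system and any horizon, the standard deviation of this term is within a factor $990\sqrt n$ of the best that covariance steering can guarantee (Theorem~\ref{th:main}).
This gives an $O(\sqrt n)$ converse for two-sided conditional value-at-risk (CVaR) constraints, and for two-sided chance constraints with small risk (Theorem~\ref{th:risk}).
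Second, for stabilizable time-invariant systems with bounded symmetric constraints and zero initial state, the covariance assignment condition of~\cite{OT} is necessary up to a factor $O(\sqrt n)$ as the risk tends to zero.
In this limit we also identify the exact threshold and construct controllers that approach it (Theorems~\ref{th:stat} and~\ref{th:exact}).
Third, the order $\sqrt n$ cannot be improved (Theorem~\ref{th:sharp}), and some restriction on the risk is necessary for chance constraints.
The constant $990$ is not optimized.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:cs} collects the preliminaries.
Section~\ref{sec:converse} proves the finite-horizon converse, and Section~\ref{sec:infinite} treats the infinite horizon.
Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:end} concludes.

\section*{Notation}

For vectors and sequences, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ have their usual meaning.
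For a matrix $X$, we write $\|X\|$ for the spectral norm, $\|X\|_{S_q}$ for the $\ell_q$ norm of the singular values, $\|X\|_F=\|X\|_{S_2}$, and $X^+$ for the pseudoinverse.
The variable $g$ is standard normal, with distribution function $\Phi$.
For $0<p<1$, let $\CVaR_p(Y)=\inf_t\{t+p^{-1}\E(Y-t)_+\}$.
This functional is subadditive and positively homogeneous, depends only on the law of $Y$, and is at least $\E Y$.

\section{Problem Statement}\label{sec:problem}

\subsection{Problem Formulation}

Consider, for $k=0,\ldots,N-1$, the system
\begin{equation}\label{eq:sys}
x_{k+1}=A_kx_k+B_ku_k+D_kw_k,\qquad z_k=C_kx_k+E_ku_k-\bar z_k,
\end{equation}
where $x_k\in\R^n$, $u_k\in\R^{n_u}$, and $z_k\in\R^M$.
The disturbances $w_k\sim\mathcal N(0,I_{n_w})$ are independent, and $W=(w_0,\ldots,w_{N-1})$.
The initial state $x_0$ and the offsets $\bar z_k$ are known.
A \emph{policy} chooses $u_k$ as a Borel function of $w_0,\ldots,w_{k-1}$ and of a random seed independent of $W$.
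This includes every causal state feedback, and in particular the closed loop of every SMPC scheme.

The constraints are $|z_{k,i}|\le\beta$.
Any finite family of two-sided linear constraints of positive width on $(x_k,u_k)$ can be written in this way with $\beta=1$.
Increasing $\beta$ widens each of them about its own center.
For a risk $p\in(0,1)$ we consider three requirements:
\begin{subequations}\label{eq:req}
\begin{align}
\Pr(\pm z_{k,i}>\beta)&\le p\quad\text{for all $k$, $i$ and both signs},\label{eq:ind}\\
\Pr\big(\max\nolimits_{k,i}|z_{k,i}|>\beta\big)&\le p,\label{eq:joint}\\
\CVaR_p(\pm z_{k,i})&\le\beta\quad\text{for all $k$, $i$ and both signs}.\label{eq:cvar}
\end{align}
\end{subequations}
The individual chance constraints~\eqref{eq:ind} are of the type used in~\cite{OT}.

\subsection{Covariance Steering Formulation}

A \emph{covariance steering policy} is an affine state feedback
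\begin{equation}\label{eq:cspolicy}
u_k=v_k+K_k(x_k-\E x_k)
\end{equation}
with deterministic $v_k$ and $K_k$.

\begin{Definition}
Fix one of the requirements~\eqref{eq:req}.
Then $\beta_\star(p)$ is the infimum of the $\beta\ge0$ for which some policy meets it, and $\beta_\cs(p)$ is the same infimum over the policies~\eqref{eq:cspolicy}.
\end{Definition}

Clearly $\beta_\star(p)\le\beta_\cs(p)$.
Our objective is a reverse inequality.

\section{Optimal Covariance Steering}\label{sec:cs}

Under~\eqref{eq:cspolicy} each $z_{k,i}$ is Gaussian, and its variance does not depend on $x_0$, $\bar z$, or $v$.
Define
\[
\gamma_\cs=\inf_{K_0,\ldots,K_{N-1}}\ \max_{k,i}\ \Var(z_{k,i})^{1/2}.
\]
The following second-moment duality is standard, and we include a proof for completeness.

\begin{Proposition}\label{pr:dual}
Let $x_0=0$ and $\bar z=0$.
Every policy with square-integrable inputs satisfies $\max_{k,i}\E z_{k,i}^2\ge\gamma_\cs^2$.
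Moreover, for each $\varepsilon\in(0,1)$ there are weights $\lambda_{k,i}>0$ with sum one such that every such policy satisfies
\begin{equation}\label{eq:dual}
\sum_{k,i}\lambda_{k,i}\E z_{k,i}^2\ge(1-\varepsilon)\gamma_\cs^2 .
\end{equation}
\end{Proposition}

\begin{proof}
Let $Z_k$ be the second-moment matrix of $(x_k,u_k)$, and put $K_k=Z_k^{ux}(Z_k^{xx})^+$.
Then
\begin{equation}\label{eq:moments}
Z_k\succeq\begin{bmatrix}I\\K_k\end{bmatrix}Z_k^{xx}\begin{bmatrix}I\\K_k\end{bmatrix}^\top,\qquad
Z_{k+1}^{xx}=[A_k\ B_k]Z_k[A_k\ B_k]^\top+D_kD_k^\top .
\end{equation}
By induction, the second-moment matrices under $u_k=K_kx_k$ are at most $Z_k$.
This proves the first claim.

The achievable vectors $(\E z_{k,i}^2)_{k,i}$ form a convex set, since policies can be mixed using the seed.
This set misses the open convex set of vectors whose entries are all below $\gamma_\cs^2$.
A separating hyperplane gives nonnegative weights with sum one that satisfy~\eqref{eq:dual} with $\varepsilon=0$.
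Mixing them with uniform weights, in proportions $1-\varepsilon$ and $\varepsilon$, completes the proof.
\end{proof}

In particular, affine feedback with memory cannot bring the largest standard deviation below $\gamma_\cs$.
To bound the tails of nonlinear policies, we use a different dual object.
We set $D_{-1}=0$.

\begin{Definition}[Certificate]
A \emph{certificate} starting at time $s\in\{0,\ldots,N-1\}$ is a sequence $c_s,\ldots,c_{N-1}\in\R^M$ for which there are vectors $\eta_k$, with $\eta_N=0$, such that
\begin{equation}\label{eq:cert}
\eta_k=A_k^\top\eta_{k+1}+C_k^\top c_k,\qquad 0=B_k^\top\eta_{k+1}+E_k^\top c_k,\qquad s\le k<N.
\end{equation}
Put $\sigma(c)^2=\sum_{k\ge s}|D_{k-1}^\top\eta_k|^2$.
Let $\gamma_0$ be the maximum of $\sigma(c)$ over all starting times and all certificates with $\sum_k\|c_k\|_1\le1$.
\end{Definition}

\begin{Proposition}\label{pr:identity}
For every certificate and every policy,
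\begin{equation}\label{eq:identity}
\sum_{k\ge s}c_k^\top z_k=Y+\sum_{k\ge s}\eta_k^\top D_{k-1}w_{k-1},
\end{equation}
where $Y$ depends only on the seed and on $w_0,\ldots,w_{s-2}$.
The last sum is $\mathcal N(0,\sigma(c)^2)$ and is independent of $Y$.
\end{Proposition}

\begin{proof}
By~\eqref{eq:sys} and~\eqref{eq:cert}, $c_k^\top(z_k+\bar z_k)=\eta_k^\top x_k-\eta_{k+1}^\top x_{k+1}+\eta_{k+1}^\top D_kw_k$.
Summing over $k$ gives~\eqref{eq:identity} with $Y=\eta_s^\top(x_s-D_{s-1}w_{s-1})-\sum_kc_k^\top\bar z_k$.
\end{proof}

\section{A Converse for Covariance Steering}\label{sec:converse}

In this section we show that the best certificate accounts for $\gamma_\cs$ up to a factor $O(\sqrt n)$.
Throughout, $\kappa=990$.

\subsection{A Trace Inequality}

For an $N\times N$ block matrix $X$, whose blocks may be rectangular, let $\Tri(X)$ keep the blocks on and below the diagonal and set the others to zero.
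The next bound is classical~\cite{GK}.

\begin{Proposition}\label{pr:tri}
For $q=4$ and $q=4/3$, we have $\|\Tri(X)\|_{S_q}\le(1+2^{-1/2})\|X\|_{S_q}$.
\end{Proposition}

\begin{proof}
Let $Y=2\Tri(X)-X$.
The matrix $(X+Y)(X-Y)^\top$ is strictly block lower triangular, so its symmetric and skew-symmetric parts have the same Frobenius norm.
Hence
\[
\|Y\|_{S_4}^2-\|X\|_{S_4}^2\le\|XX^\top-YY^\top\|_F=\|YX^\top-XY^\top\|_F\le2\|X\|_{S_4}\|Y\|_{S_4}.
\]
Thus $\|Y\|_{S_4}\le(1+\sqrt2)\|X\|_{S_4}$, which proves the case $q=4$.
The other case follows by duality, because $\Tri$ is self-adjoint for the trace inner product.
\end{proof}

The following inequality is the core of the paper.

\begin{Proposition}\label{pr:trace}
Let $\mathcal X_0,\ldots,\mathcal X_{N-1}$ be Euclidean spaces of dimension at most $n$, and let $\mathcal X_N=\{0\}$.
Let $T_k:\mathcal X_k\to\mathcal X_{k+1}$, $L_k:\mathcal X_k\to\R^M$, and $H_k:\mathcal X_k\to\R^{n_w}$ be linear, with
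\[
T_k^\top T_k+L_k^\top L_k=I.
\]
Write $T_{t,s}=T_{t-1}\cdots T_s$ and $T_{s,s}=I$.
Let $\lambda_k>0$ have sum one, and let $\gamma\ge0$.
Suppose that, for every $s$ and every $\xi\in\mathcal X_s$,
\begin{equation}\label{eq:hyp}
\sum_{t\ge s}|H_tT_{t,s}\xi|^2\le\gamma^2\Big(\sum_{t\ge s}\lambda_t^{1/2}|L_tT_{t,s}\xi|\Big)^2 .
\end{equation}
Then $\sum_k\|H_k\|_F^2\le\kappa^2n\gamma^2$.
\end{Proposition}

The proof adapts three known ideas.
Step~1 is the isometry argument for causal interpolation (compare~\cite{Arveson}).
Step~2 is a time-varying analogue of Peller's estimate for trace class Hankel operators~\cite{Peller}.
Step~4 follows the proof of the Marcinkiewicz interpolation theorem.

\begin{proof}
If $\gamma=0$, then every $H_k$ vanishes, so by scaling we may take $\gamma=1$.
Put $\tau_0=0$ and $\tau_{k+1}=\tau_k+\lambda_k$, so that step $k$ occupies the subinterval $[\tau_k,\tau_{k+1}]$ of $[0,1]$.
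Let $V_0=I$ and $V_r=(I-T_{r-1}T_{r-1}^\top)^{1/2}$ for $r\ge1$.
Telescoping gives, on $\mathcal X_s$,
\begin{equation}\label{eq:gram}
\sum_{t\ge s}T_{t,s}^\top L_t^\top L_tT_{t,s}=I,\qquad \sum_{r\le s}T_{s,r}V_r^2T_{s,r}^\top=I.
\end{equation}
Define block lower triangular matrices $\Theta$ and $F$ by
\[
\Theta_{tr}=L_tT_{t,r}V_r,\qquad F_{tr}=H_tT_{t,r}V_r,\qquad r\le t.
\]
By~\eqref{eq:gram}, $\|F\|_F^2=\sum_k\|H_k\|_F^2$.
We will estimate the singular values of $F$.

\smallskip\noindent\emph{Step 1: Factorization.}
Let $a:(0,\infty)\to(0,\infty)$ be increasing, with $\int_0^\infty dv/a(v)\le1$.
We construct a block upper triangular matrix $G$ such that
\begin{equation}\label{eq:G}
F=\Tri(G\Theta),\qquad \|G_{\mathcal I\mathcal I}\|^2\le a(\tau_{k+1}-\tau_j)\quad\text{for every }\mathcal I=\{j,\ldots,k\}.
\end{equation}

For $s\le t$, put $a_{st}=a(\tau_{t+1}-\tau_s)$ and $b_{st}=(a_{st}-a_{s+1,t})^{1/2}$, where $a_{t+1,t}=0$.
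Since $1/a$ is decreasing, $\sum_{t\ge s}\lambda_t/a_{st}\le1$.
By~\eqref{eq:hyp} and the Cauchy--Schwarz inequality,
\[
X_s:=\sum_{t\ge s}T_{t,s}^\top\big(a_{st}L_t^\top L_t-H_t^\top H_t\big)T_{t,s}\succeq0 .
\]
With $X_N=0$, this definition gives
\[
|X_s^{1/2}\xi|^2+|H_s\xi|^2=|X_{s+1}^{1/2}T_s\xi|^2+\sum_{t\ge s}|b_{st}L_tT_{t,s}\xi|^2 .
\]
Therefore the rule
\begin{equation}\label{eq:U}
U_s\big(X_{s+1}^{1/2}T_s\xi,\ (b_{st}L_tT_{t,s}\xi)_{t\ge s}\big)=\big(X_s^{1/2}\xi,\ H_s\xi\big)
\end{equation}
defines an isometry on a subspace.
Extend it by zero on the orthogonal complement, so that $\|U_s\|\le1$.
Given $\zeta=(\zeta_0,\ldots,\zeta_{N-1})$, run the backward recursion
\[
m_N=0,\qquad (m_s,f_s)=U_s\big(m_{s+1},\ (b_{st}\zeta_t)_{t\ge s}\big),
\]
and set $G\zeta=f$.
The matrix $G$ is block upper triangular.

If $\zeta_t=L_tT_{t,s}\xi$ for all $t\ge s$, then backward induction with~\eqref{eq:U} gives $m_t=X_t^{1/2}T_{t,s}\xi$ and $f_t=H_tT_{t,s}\xi$ for $t\ge s$.
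Thus $\sum_{t\ge s}G_{st}L_tT_{t,s}=H_s$.
Multiplying by $T_{s,r}V_r$ gives $(G\Theta)_{sr}=F_{sr}$ for $r\le s$.
If instead $\zeta$ is supported on $\mathcal I=\{j,\ldots,k\}$, then $m_{k+1}=0$, and $\|U_s\|\le1$ gives
\[
\sum_{s\in\mathcal I}|f_s|^2\le\sum_{s\in\mathcal I}\sum_{t\ge s}b_{st}^2|\zeta_t|^2=\sum_{t\in\mathcal I}a_{jt}|\zeta_t|^2\le a_{jk}|\zeta|^2 .
\]
This proves~\eqref{eq:G}.

\smallskip\noindent\emph{Step 2: Decomposition into time scales.}
For $y\in\R$ and $h>0$, let $\Theta^{y,h}$ keep the blocks $\Theta_{tr}$ with
\begin{equation}\label{eq:window}
y+h<\tau_{t+1}\le y+2h,\qquad y-2h\le\tau_r<y-h,
\end{equation}
and set the others to zero.
Fix $r\le t$ and put $d=\tau_{t+1}-\tau_r>0$.
The set of $y$ satisfying~\eqref{eq:window} has length $(h-|d-3h|)_+$, and
\[
\int_0^\infty(h-|d-3h|)_+\frac{dh}{h^2}=4\ln\tfrac43-2\ln\tfrac32=:\kappa_0>0.339 .
\]
Since this number does not depend on $d$,
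\begin{equation}\label{eq:decomp}
\Theta=\frac1{\kappa_0}\int_0^\infty\int_\R\Theta^{y,h}\,dy\,\frac{dh}{h^2}.
\end{equation}
The integrand vanishes unless $0<y<1$ and $\min_k\lambda_k/4\le h\le1/2$.

For $0<y<1$, choose $s$ with $\tau_s\le y<\tau_{s+1}$.
Then~\eqref{eq:window} forces $r\le s\le t$.
Hence $\Theta^{y,h}$ is the product of the column of retained blocks $L_tT_{t,s}$ and the row of retained blocks $T_{s,r}V_r$.
Both factors are contractions by~\eqref{eq:gram}.
Therefore, for $q\ge1$,
\begin{equation}\label{eq:block}
\|\Theta^{y,h}\|_{S_q}^q\le\|\Theta^{y,h}\|_{S_1}\le\frac12\sum_{t\text{ retained}}\|L_tT_{t,s}\|_F^2+\frac12\sum_{r\text{ retained}}\|T_{s,r}V_r\|_F^2 .
\end{equation}
For fixed $y$, each $t$ and each $r$ is retained on a set of $h$ whose measure under $dh/h$ is at most $\ln2$.
By~\eqref{eq:gram}, the full sums over $t\ge s$ and over $r\le s$ are each at most $n$.
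Setting $\nu(h)=\int_\R\|\Theta^{y,h}\|_{S_1}dy$, we obtain
\begin{equation}\label{eq:budget}
\int_0^\infty\nu(h)\frac{dh}h\le n\ln2 .
\end{equation}
Thus all the time scales together share a budget proportional to $n$.

\smallskip\noindent\emph{Step 3: A single scale.}
Let $\mathcal I(y,h)$ be the set of $k$ with $[\tau_k,\tau_{k+1}]\subseteq[y-2h,y+2h]$.
Let $G^{y,h}$ keep only the blocks of $G$ with both indices in this set.
By~\eqref{eq:G}, $\|G^{y,h}\|^2\le a(4h)$.
If $r$ and $t$ satisfy~\eqref{eq:window}, then all of $r,\ldots,t$ belong to $\mathcal I(y,h)$.
Since $G$ is upper triangular, it follows that $\Tri(G\Theta^{y,h})=\Tri(G^{y,h}\Theta^{y,h})$.
By~\eqref{eq:G} and~\eqref{eq:decomp},
\begin{equation}\label{eq:Fint}
F=\frac1{\kappa_0}\int_0^\infty\Tri(\Psi_h)\frac{dh}h,\qquad \Psi_h=\frac1h\int_\R G^{y,h}\Theta^{y,h}\,dy .
\end{equation}
The product $G^{y,h}\Theta^{y,h}$ is supported on $\mathcal I(y,h)\times\mathcal I(y,h)$, and the sets $\mathcal I(y+4hj,h)$, $j\in\mathbb Z$, are disjoint.
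The corresponding products therefore add up to a block diagonal matrix.
The triangle inequality, \eqref{eq:block}, and Jensen's inequality give
\begin{equation}\label{eq:scale}
\|\Psi_h\|_{S_q}\le\frac{a(4h)^{1/2}}h\int_0^{4h}\Big(\sum_j\|\Theta^{y+4hj,h}\|_{S_q}^q\Big)^{1/q}dy
\le4\,a(4h)^{1/2}\Big(\frac{\nu(h)}{4h}\Big)^{1/q}.
\end{equation}

\smallskip\noindent\emph{Step 4: Summing the scales.}
Fix $\ell>0$ and use Steps~1 and~3 with
\[
a(v)=12\,v\max\{v/\ell,\ell/v\}^{1/6}.
\]
This function is increasing, and $\int_0^\infty dv/a(v)=1$.
The matrix $G$ depends on $\ell$, but $F$ and $\nu$ do not.
Let $\varphi(x)=\frac16\min\{x,1/x\}^{1/6}$.
Then $\varphi(4h/\ell)\,dh/h$ is a probability measure on each of the sets $\{4h\le\ell\}$ and $\{4h>\ell\}$.
Inequality~\eqref{eq:scale} becomes
\begin{align*}
\|\Psi_h\|_{S_4}&\le24\sqrt{12}\,\ell^{1/4}\varphi(4h/\ell)\,\nu(h)^{1/4},&&4h\le\ell,\\
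\|\Psi_h\|_{S_{4/3}}&\le24\sqrt{12}\,\ell^{-1/4}\varphi(4h/\ell)\,\nu(h)^{3/4},&&4h>\ell.
\end{align*}
Split the integral~\eqref{eq:Fint} at $4h=\ell$, and write $F=F'+F''$ accordingly.
Put $\kappa_1=420$, which exceeds $24\sqrt{12}(1+2^{-1/2})/\kappa_0$.
Proposition~\ref{pr:tri} and Jensen's inequality yield
\[
\|F'\|_{S_4}^4\le\kappa_1^4\,\ell\int_{4h\le\ell}\varphi(4h/\ell)\nu(h)\frac{dh}h,\qquad
\|F''\|_{S_{4/3}}^{4/3}\le\kappa_1^{4/3}\ell^{-1/3}\int_{4h>\ell}\varphi(4h/\ell)\nu(h)\frac{dh}h .
\]
Let $\#(X,\sigma)$ be the number of singular values of $X$ that exceed $\sigma$.
We have $\#(X,\sigma)\le\sigma^{-q}\|X\|_{S_q}^q$, and Weyl's inequality gives $\#(F,2\sigma)\le\#(F',\sigma)+\#(F'',\sigma)$.
With $\sigma=\kappa_1\sqrt\ell$,
\[
\#(F,2\kappa_1\sqrt\ell)\le\frac1\ell\int_0^\infty\varphi(4h/\ell)\nu(h)\frac{dh}h .
\]
This holds for every $\ell>0$, and $\int_0^\infty\varphi(4h/\ell)\,d\ell/\ell=2$.
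Integrating over $\ell$ and using~\eqref{eq:budget},
\[
\|F\|_F^2=4\kappa_1^2\int_0^\infty\#(F,2\kappa_1\sqrt\ell)\,d\ell\le8\kappa_1^2\,n\ln2\le\kappa^2n .\qedhere
\]
\end{proof}

\subsection{Comparison with Arbitrary Policies}

We are now ready to prove the main result.

\begin{Theorem}\label{th:main}
For every system~\eqref{eq:sys} and every horizon,
\[
\gamma_0\le\gamma_\cs\le\kappa\sqrt n\,\gamma_0 .
\]
\end{Theorem}

\begin{proof}
Take $x_0=0$ and $\bar z=0$, which changes neither quantity.
The first inequality follows by taking standard deviations in~\eqref{eq:identity}.

For the second, take the weights of Proposition~\ref{pr:dual}.
Put $\Lambda_k=\mathtt{diag}(\lambda_{k,1},\ldots,\lambda_{k,M})$ and $\lambda_k=\tr(\Lambda_k)$.
Starting from $P_N=0$, define $P_k\succeq0$ by
\[
x^\top P_kx=\min_u\ |\Lambda_k^{1/2}(C_kx+E_ku)|^2+|P_{k+1}^{1/2}(A_kx+B_ku)|^2,
\]
and let $u=K_kx$ be the minimizer of least norm.
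With $\hat A_k=A_k+B_kK_k$ and $\hat C_k=C_k+E_kK_k$, the normal equations give
\begin{align}
0&=B_k^\top P_{k+1}\hat A_k+E_k^\top\Lambda_k\hat C_k,\label{eq:ric1}\\
P_k&=\hat A_k^\top P_{k+1}\hat A_k+\hat C_k^\top\Lambda_k\hat C_k=A_k^\top P_{k+1}\hat A_k+C_k^\top\Lambda_k\hat C_k .\label{eq:ric2}
\end{align}
Let $\mathcal X_k$ be the range of $P_k$, and define maps on it by
\begin{equation}\label{eq:TLH}
T_kP_k^{1/2}=P_{k+1}^{1/2}\hat A_k,\qquad L_kP_k^{1/2}=\Lambda_k^{1/2}\hat C_k,\qquad H_k=D_{k-1}^\top P_k^{1/2}.
\end{equation}
By the first equality in~\eqref{eq:ric2}, these maps are well defined and $T_k^\top T_k+L_k^\top L_k=I$.

Fix $s$ and $\xi=P_s^{1/2}\hat x_s$, and let $\hat x_{k+1}=\hat A_k\hat x_k$ for $k\ge s$.
By~\eqref{eq:ric1} and~\eqref{eq:ric2}, $c_k=\Lambda_k\hat C_k\hat x_k$ is a certificate with $\eta_k=P_k\hat x_k$.
It satisfies
\[
D_{k-1}^\top\eta_k=H_kT_{k,s}\xi,\qquad \|c_k\|_1\le\lambda_k^{1/2}|L_kT_{k,s}\xi| ,
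\]
where we used the Cauchy--Schwarz inequality.
Hence~\eqref{eq:hyp} holds with $\gamma=\gamma_0$.
Applying~\eqref{eq:dual} to the policy $u_k=K_kx_k$, and then Proposition~\ref{pr:trace}, gives
\[
(1-\varepsilon)\gamma_\cs^2\le\sum_k\tr(D_{k-1}^\top P_kD_{k-1})=\sum_k\|H_k\|_F^2\le\kappa^2n\gamma_0^2 .
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{Theorem}\label{th:risk}
For every system~\eqref{eq:sys} and every horizon,
\[
\beta_\cs(p)\le2000\sqrt n\,\beta_\star(p)
\]
in each of the following cases:
\begin{itemize}
\item[a)] the individual chance constraints~\eqref{eq:ind}, with $p<(2MN)^{-2}$;
\item[b)] the joint chance constraint~\eqref{eq:joint}, with $p<(2MN)^{-1}$;
\item[c)] the CVaR constraints~\eqref{eq:cvar}, with any $p\in(0,1)$.
\end{itemize}
\end{Theorem}

\begin{proof}
Suppose that a policy meets the requirement with width $\beta$.
For an optimal certificate, Proposition~\ref{pr:identity} gives
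\[
S:=\sum_kc_k^\top z_k=Y+\gamma_0g,\qquad\sum_k\|c_k\|_1\le1,
\]
with $g$ independent of $Y$.

\emph{Cases a) and b).}
Put $\delta=\sqrt p$ in case a) and $\delta=p$ in case b).
Then $\delta<(2MN)^{-1}\le1/2$.
In both cases $\Pr(\max|z_{k,i}|>\beta)\le\delta$, using Boole's inequality in case a).
Among intervals of a given length, the centered one has the largest Gaussian measure.
Thus $\Pr(\gamma_0|g|>\beta)\le\Pr(|S|>\beta)\le\delta$, and so
\begin{equation}\label{eq:low}
\gamma_0\,\Phi^{-1}(1-\delta/2)\le\beta .
\end{equation}
For $x\ge0$ we have $2^{-3/2}e^{-x^2}\le1-\Phi(x)\le\frac12e^{-x^2/2}$, as follows by integrating the density and using $x^2+t^2\le(x+t)^2\le2x^2+2t^2$ for $t\ge0$.
With $y=\Phi^{-1}(1-\delta^2)$, these bounds give $\delta/2\le2^{-3/2}e^{-y^2/4}\le1-\Phi(y/2)$.
Hence~\eqref{eq:low} implies $\gamma_0y\le2\beta$.

Since $\delta<1/2$, there are a seed and a sequence $W$ such that the trajectories for $W$ and for $-W$ both satisfy $\max|z_{k,i}|\le\beta$.
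Their average is a noise-free trajectory with the same property.
Use its inputs as $v_k$ in~\eqref{eq:cspolicy}, with gains that nearly attain $\gamma_\cs$.
At any width larger than $\beta+\gamma_\cs y$, every one-sided constraint can then be given risk at most $\delta^2$.
This equals $p$ in case a), and it gives a joint risk of at most $2MN\delta^2\le p$ in case b).
By Theorem~\ref{th:main}, $\beta_\cs(p)\le(1+2\kappa\sqrt n)\beta\le2000\sqrt n\,\beta$.

\emph{Case c).}
All $z_{k,i}$ are integrable, and $\CVaR_p(\pm S)\le\beta$ by subadditivity.
The variable $-Y+\gamma_0g$ has the same law as $-S$.
Adding it to $S$ gives $\gamma_0\CVaR_p(g)\le\beta$.
The outputs minus their open-loop response to $W$ lie in the affine space of noise-free output sequences.
Hence so does their mean $\E z$, and $|\E z_{k,i}|\le\beta$.
Steering about this trajectory gives $\beta_\cs(p)\le\beta+\gamma_\cs\CVaR_p(g)\le(1+\kappa\sqrt n)\beta$.
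\end{proof}

\section{The Infinite-Horizon Problem}\label{sec:infinite}

We now turn to the time-invariant setting of~\cite{OT}.

\begin{Assumption}\label{as:lti}
The matrices in~\eqref{eq:sys} are constant, $(A,B)$ is stabilizable, $D\ne0$, $x_0=0$, and $\bar z=0$.
The matrix $[C\ E]$ has full column rank, so that the constraints describe a bounded polytope symmetric about the origin.
\end{Assumption}

We write $\gamma_0(N)$ and $\gamma_\cs(N)$ to show the horizon.
The widths $\bar\beta_\star(p)$ and $\bar\beta_\cs(p)$ refer to the chance constraints~\eqref{eq:ind}, with $p<1/2$, imposed for all $k\ge0$.

\subsection{Covariance Assignment}

For a stabilizing gain $K$, let $\Sigma_K$ solve $\Sigma_K=(A+BK)\Sigma_K(A+BK)^\top+DD^\top$.
Define
\[
\bar\gamma_\cs^2=\inf_{K\text{ stabilizing}}\ \max_i\ \big[(C+EK)\Sigma_K(C+EK)^\top\big]_{ii}.
\]

\begin{Proposition}\label{pr:stat}
Under Assumption~\ref{as:lti}, $\gamma_\cs(N)$ increases to $\bar\gamma_\cs$.
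Consequently, $\bar\beta_\cs(p)=\bar\gamma_\cs\Phi^{-1}(1-p)$.
\end{Proposition}

\begin{proof}
Monotonicity is clear.
Under a constant stabilizing gain the state covariance stays below $\Sigma_K$, so $\gamma_\cs(N)\le\bar\gamma_\cs$.

Let $\mathcal M$ be the convex set of matrices $Z\succeq0$ with $Z^{xx}=[A\ B]Z[A\ B]^\top+DD^\top$.
We claim that
\begin{equation}\label{eq:M}
\max_i\big[[C\ E]Z[C\ E]^\top\big]_{ii}\ge\bar\gamma_\cs^2\qquad\text{for all }Z\in\mathcal M .
\end{equation}
Let $Z^\circ$ be the stationary moment matrix of some stabilizing loop driven by noise of covariance $I$.
Put $\hat Z=Z+\varepsilon Z^\circ$ and $K=\hat Z^{ux}(\hat Z^{xx})^{-1}$.
As in~\eqref{eq:moments},
\[
\hat Z^{xx}\succeq(A+BK)\hat Z^{xx}(A+BK)^\top+DD^\top+\varepsilon I .
\]
Thus $K$ is stabilizing, and its stationary moment matrix is at most $\hat Z$.
Letting $\varepsilon\to0$ proves~\eqref{eq:M}.

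Now let $\gamma>\sup_N\gamma_\cs(N)$.
For each $N$ choose a linear feedback with all output variances at most $\gamma^2$.
Its moment matrices $Z_k$ are bounded independently of $N$, since $[C\ E]$ has full column rank.
By~\eqref{eq:moments}, every limit point of $N^{-1}\sum_{k<N}Z_k$ lies in $\mathcal M$.
Then~\eqref{eq:M} gives $\gamma\ge\bar\gamma_\cs$.
The last assertion follows because the outputs under~\eqref{eq:cspolicy} are Gaussian.
\end{proof}

Under the controllability assumptions of~\cite{OT}, the matrices $\Sigma_K$ are exactly the assignable covariances.
The terminal covariance and nonempty terminal mean set required in~\cite[Theorem~3]{OT} then exist if $\beta>\bar\beta_\cs(p)$, and do not exist if $\beta<\bar\beta_\cs(p)$.

The corresponding quantity for arbitrary policies is the value of a game against a disturbance of unit energy.

\begin{Definition}
Let
\[
\gamma_\star(N)=\inf\ \sup_{|W|\le1}\ \max_{k<N}\|z_k\|_\infty,\qquad \bar\gamma_\star=\sup_N\gamma_\star(N),
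\]
where $W$ is deterministic and the infimum is over policies that do not use the seed.
\end{Definition}

\begin{Theorem}\label{th:stat}
Under Assumption~\ref{as:lti}, $\ 0<\bar\gamma_\star\le\bar\gamma_\cs\le\min\{\kappa\sqrt n,\,2n\}\,\bar\gamma_\star$.
\end{Theorem}

\begin{proof}
The Cauchy--Schwarz inequality, applied to a linear loop, gives $\gamma_\star(N)\le\gamma_\cs(N)$.
Next, take an optimal certificate in~\eqref{eq:identity}.
Disturbances of unit energy that vanish before time $s-1$ can make the last sum equal to either of $\pm\gamma_0(N)$ without changing $Y$.
Hence $\gamma_0(N)\le\gamma_\star(N)$.
Theorem~\ref{th:main} and Proposition~\ref{pr:stat} now give $\bar\gamma_\star\le\bar\gamma_\cs\le\kappa\sqrt n\,\bar\gamma_\star$.
These numbers are positive because $\Sigma_K\succeq DD^\top\ne0$ and $[C\ E]$ has full column rank.

It remains to prove the bound $2n$, which is the better one in moderate dimension.
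By~\eqref{eq:M} and separation, there is a diagonal $\Lambda\succ0$ of trace one such that every stabilizing gain has stationary cost $\E z^\top\Lambda z\ge(1-\varepsilon)\bar\gamma_\cs^2$.
This cost is positive definite in $(x,u)$, so its algebraic Riccati equation has a stabilizing solution $P\succ0$.
Then~\eqref{eq:TLH} defines constant matrices $T$, $L$, and $H=D^\top P^{1/2}$, with $T$ Schur stable and $\|H\|_F^2\ge(1-\varepsilon)\bar\gamma_\cs^2$.

Start the sequence $c_k=\Lambda\hat C\hat x_k$ at $s=1$, and replace $c_{N-1}$ by the least-norm solution of $[C\ E]^\top c=(P\hat x_{N-1},0)$.
The result is a certificate, and its last term tends to zero as $N\to\infty$.
Hence
\[
\sum_{k\ge0}|HT^k\xi|^2\le\bar\gamma_\star^2\Big(\sum_{k\ge0}|LT^k\xi|\Big)^2\qquad\text{for all }\xi .
\]
Apply this to the columns of $V=(I-TT^\top)^{1/2}$.
Since $\sum_kT^kV^2(T^k)^\top=I$, Minkowski's inequality gives $\|H\|_F\le\bar\gamma_\star\sum_k\|LT^kV\|_F$.
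Finally, in the manner of~\cite{BD}, use $\|LT^kV\|_F\le\|LT^{\lceil k/2\rceil}\|_F\|T^{\lfloor k/2\rfloor}V\|_F$ and $\sum_j\|LT^j\|_F^2=\sum_j\|T^jV\|_F^2=n$.
By the Cauchy--Schwarz inequality, the even terms and the odd terms each sum to at most $n$.
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\subsection{The Exact Threshold and Controller Design}

The next theorem shows that $\bar\gamma_\star$ is the true threshold for small risk.
The passage from small noise to a game is in the spirit of~\cite{DK}.
The controller averages overlapping finite-horizon plans, as in~\cite{Lin}, and treats small and large disturbances separately, as in~\cite{YH}.
It uses past disturbances, which can be recovered from the states when $D$ has full column rank.

\begin{Theorem}\label{th:exact}
Under Assumption~\ref{as:lti}, the following properties hold.
\begin{itemize}
\item[a)] As $p\to0$, we have $\bar\beta_\star(p)/\Phi^{-1}(1-p)\to\bar\gamma_\star$. Consequently,
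\[
\lim_{p\to0}\frac{\bar\beta_\cs(p)}{\bar\beta_\star(p)}=\frac{\bar\gamma_\cs}{\bar\gamma_\star}\le\min\{\kappa\sqrt n,\,2n\}.
\]
\item[b)] Let $\gamma>\bar\gamma_\star$, and let $K$ be any stabilizing gain.
For all small $p$, there is a policy that satisfies~\eqref{eq:ind} for all $k\ge0$ with $\beta=\gamma\Phi^{-1}(1-p)$.
As $p\to0$, its state and input converge to those of the loop $u_k=Kx_k$ in mean square, uniformly in $k$.
\end{itemize}
\end{Theorem}

\begin{proof}
Write $y=\Phi^{-1}(1-p)$.
Then $p\le e^{-y^2/2}$ and $\ln p\sim-y^2/2$.
We first prove the lower bound in a).
We then prove b), which implies the upper bound.

\emph{Lower bound.}
Suppose that the width $\gamma y$ is feasible along a sequence $p\to0$.
Fix $N$ and $\theta\in(0,1)$, and put $r=\theta y$.
The event $\mathcal E$ that $\|z_k\|_\infty>\gamma y$ for some $k<N$ has probability at most $2MNp$.
Modify the policy so that it applies zero input from the first time at which a violation would occur.
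The modified inputs $\tilde u_k$ are bounded by a constant times $y$.
The modified outputs $\tilde z_k$ agree with $z_k$ outside $\mathcal E$, and they always satisfy $\|\tilde z_k\|_\infty\le\Gamma(y+|W|)$, with $\Gamma$ independent of $p$.

For a deterministic disturbance sequence $d$, apply the inputs $r^{-1}\E\,\tilde u_k(W+rd)$, where the expectation includes the seed.
This is a causal policy for the game, and by linearity its outputs are $r^{-1}\E\,\tilde z_k(W+rd)$.
For $|d|\le1$, H\"older's inequality with exponent $q=1/(1-\theta)$, applied to the Gaussian likelihood ratio, gives
\[
\Pr(\mathcal E\text{ occurs under }W+rd)\le\Pr(\mathcal E)^{1/q}e^{r^2/(2(q-1))}\le2MNe^{-(1-\theta)^2y^2/2}.
\]
By the Cauchy--Schwarz inequality, this event contributes $o(1)$ to the outputs, uniformly in $d$.
Hence $\gamma_\star(N)\le\gamma/\theta$.
Letting $\theta\to1$ and $N\to\infty$ gives $\bar\gamma_\star\le\gamma$.

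\emph{Construction.}
Fix $\gamma_1\in(\bar\gamma_\star,\gamma)$ and an integer $N$, to be chosen below.
There is a game policy $\psi$ that keeps $\|z_k\|_\infty\le\gamma_1$ for $k\le N$ against all disturbances of energy at most one.
Replacing it by its odd part, we may assume that $\psi(0)=0$.

Let $r>0$.
For a word $d=(d_0,\ldots,d_{N-1})$ followed by zeros, define a causal response from the zero state as follows.
Apply $u_k=r\psi_k(d/r)$ as long as $k<N$ and $\sum_{j<k}|d_j|^2\le r^2$, and apply $u_k=Kx_k$ afterwards.
Denote the resulting inputs by $\upsilon_k(d)$ and the outputs by $\chi_k(d)$.
Both vanish when $d=0$.
While $\psi$ is in use, the state and input are bounded by a constant times $r$.
The same is true of $x_N$ when $|d|\le r$.
Therefore there are $\rho\in(0,1)$ and $\Gamma$, independent of $N$ and $r$, and $\Gamma_N$, independent of $r$, such that
\begin{align}
\|\chi_k(d)\|_\infty&\le\begin{cases}\gamma_1r,&k<N,\\ \Gamma\rho^{k-N}r,&k\ge N,\end{cases}&&\text{if }|d|\le r,\label{eq:good}\\
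\|\chi_k(d)\|_\infty&\le\Gamma_N\rho^k(r+|d|)&&\text{for all }d.\label{eq:all}
\end{align}
Choose $N$ so that $\gamma_2:=\gamma_1+N^{-1}\big(1+\Gamma/(1-\rho)\big)<\gamma$.
Then put $r=\theta y$, where now $1<\theta<\gamma/\gamma_2$.

Split $w_k=w_k'+w_k''$, where $w_k'=w_k$ if $|w_k|\le\sqrt r$ and $w_k'=0$ otherwise.
Let $x_k'$ and $z_k'$ be the response of the loop with gain $K$ to $w'$.
For each integer $s$ put $d^s=(w_s'',\ldots,w_{s+N-1}'')$, with $w_j''=0$ for $j<0$.
The control law is
\[
u_k=Kx_k'+\frac1N\sum_{j\ge0}\upsilon_j(d^{k-j}).
\]
It is causal, and the sum has finitely many nonzero terms.
Each $w_k''$ occurs in exactly $N$ words, so by linearity
\begin{equation}\label{eq:super}
z_k=z_k'+\frac1N\sum_{j\ge0}\chi_j(d^{k-j}),\qquad \sup_k\|z_k'\|_\infty=O(\sqrt r).
\end{equation}

\emph{Constraint satisfaction.}
Choose $J\ge N$ with $\Gamma_N\sum_{j\ge J}\rho^j(1+j)\le1$.
Suppose that $|d^{k-j}|\le r$ for $j<J$, and $|d^{k-j}|\le jr$ for $j\ge J$.
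Then~\eqref{eq:good}--\eqref{eq:super} give $\|z_k\|_\infty\le\gamma_2r+O(\sqrt r)$, which is at most $\gamma y$ for small $p$.
The supposition fails with probability at most
\[
J\Pr(|W|>r)+\sum_{j\ge J}\Pr(|W|>jr)=e^{-(1+o(1))\theta^2y^2/2},
\]
where $W$ is standard Gaussian in the fixed dimension $Nn_w$.
This bound does not depend on $k$, and it is below $p$ for small $p$.

\emph{Convergence.}
The difference between $z_k'$ and the output of the linear loop is a stable filter applied to $w''$.
It therefore tends to zero in mean square, uniformly in $k$.
If $d^s\ne0$, then $|d^s|^2>r$.
By~\eqref{eq:all}, the root mean square of $\|\chi_j(d^s)\|_\infty$ is thus at most
\[
\Gamma_N\rho^j\Big(\E\big[(|W|^2+|W|)^2\,\mathbf 1\{|W|^2>r\}\big]\Big)^{1/2}.
\]
The sum of these bounds over $j$ tends to zero.
Since $z_k$ determines $(x_k,u_k)$ linearly, b) follows.
\end{proof}

\begin{Remark}
Let $K$ be the stabilizing LQR gain of a given quadratic cost.
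Under Assumption~\ref{as:lti}, Theorem~\ref{th:exact} then solves the average-cost version of the infinite-horizon problem of~\cite{OT} in the limit $p\to0$ with $\beta=\gamma\Phi^{-1}(1-p)$.
If $\gamma<\bar\gamma_\star$, no policy is feasible for small $p$.
If $\gamma>\bar\gamma_\star$, there are feasible policies whose average cost tends to the unconstrained LQR cost, even when the LQR loop itself violates the chance constraints.
\end{Remark}

\section{Examples}\label{sec:examples}

The first example shows that the order $\sqrt n$ is sharp.
The second shows why chance constraints require a restriction on the risk.

\subsection{Weakly Unstable Oscillators with One Actuator}

\begin{Theorem}\label{th:sharp}
For every $n\ge1$ there is a controllable system satisfying Assumption~\ref{as:lti}, with $n_u=n_w=1$, $D=B$, and box constraints on the state and the input, for which
\[
\bar\gamma_\cs>\tfrac12\sqrt n\,\bar\gamma_\star .
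\]
For this system, for every large $N$ and all $p$ that are sufficiently small depending on $N$, we have $\beta_\cs(p)>\frac12\sqrt n\,\beta_\star(p)$ under each of the requirements~\eqref{eq:req}.
\end{Theorem}

\begin{proof}
Let $\Omega$ be block diagonal, with $\lfloor n/2\rfloor$ plane rotations whose angles, together with $\pi$, are rationally independent.
If $n$ is odd, add a scalar block $-1$.
Let $B=D$ have the entries $(\sqrt2,0)$ in each plane and $1$ in the scalar block.

For a unit vector $\eta$, Weyl's equidistribution theorem shows that the empirical law of the sequence $\eta^\top\Omega^{-k}B$ converges.
The limit is the law of a sum $S$ of independent sinusoids of uniform phase and, if $n$ is odd, a multiple of an independent random sign.
This sum satisfies $\E S^2=1$ and $\E S^4\le3$, so $\E|S|\ge1/\sqrt3>0.57$ by H\"older's inequality.
The time averages of $|\eta^\top\Omega^{-k}B|$ and of its square are equicontinuous in $\eta$, so they converge uniformly on the unit sphere.
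We can therefore fix a large $J$, and then $a>1$ close to one, such that $A=a\Omega$ and $\mathcal B=[A^{-1}B,\ldots,A^{-J}B]$ satisfy
\begin{equation}\label{eq:ex}
\|\mathcal B^\top\eta\|_1\ge0.56J|\eta|\ \text{ for all }\eta,\qquad\|\mathcal B\|\le1.05\sqrt J,\qquad a^{2J}-1\le1.1J(a^2-1).
\end{equation}
The first inequality says that the image of the cube $[-1,1]^J$ under $\mathcal B$ contains the ball of radius $0.56J$.
In particular, $(A,B)$ is controllable.

\emph{Nonlinear feedback.}
Put $\alpha=a^J$ and $\delta=1-\alpha^{-2}$.
Let $\xi_m=x_{mJ}$, and let $U_m$ and $W_m$ collect the next $J$ inputs and disturbances.
Then $\xi_{m+1}=A^J(\xi_m+\mathcal BU_m+\mathcal BW_m)$.
Choose $U_m$ of least Euclidean norm subject to
\[
\mathcal BU_m=-\delta\xi_m,\qquad\|U_m\|_\infty\le\frac{\delta|\xi_m|}{0.56J}.
\]
This program is feasible by~\eqref{eq:ex}, and its solution is a semialgebraic, hence Borel, function of $\xi_m$.
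We obtain $|\xi_{m+1}|\le\alpha^{-1}|\xi_m|+1.05\alpha\sqrt J\,|W_m|$.
Writing $|w|$ for the norm of the disturbance sequence, the Cauchy--Schwarz inequality gives $|\xi_m|\le1.05\alpha\sqrt{J/\delta}\,|w|$.
Therefore
\[
u_k^2\le\Big(\frac{1.05}{0.56}\Big)^2\frac{a^{2J}-1}J\,|w|^2\le\gamma^2|w|^2,\qquad\gamma^2:=3.9(a^2-1).
\]
The states within each block are also bounded by a constant times $|w|$.
Take $z_k=(\varepsilon x_k,u_k)$ with $\varepsilon>0$ so small that $\|z_k\|_\infty\le\gamma|w|$ for all $k$.
Then $\bar\gamma_\star\le\gamma$.

\emph{Linear feedback.}
We use the known lower bound on the input power needed for stabilization~\cite{BMF}, and recall its proof.
For a stabilizing $K$, the transfer function from $w$ to $u+w$ in the delay variable $\zeta$ is
\[
f(\zeta)=\frac{\det(I-\zeta A)}{\det(I-\zeta(A+BK))}.
\]
It is analytic on the closed unit disk, satisfies $f(0)=1$, and has $n$ zeros of modulus $1/a$.
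By Jensen's formula, the mean of $\ln|f|$ over the unit circle is $n\ln a$.
The mean of $|f|^2$, which equals $1+\Var(u)$ in steady state, is therefore at least $a^{2n}$.
Hence
\[
\bar\gamma_\cs^2\ge a^{2n}-1\ge n(a^2-1)>\tfrac n4\gamma^2 .
\]

For the finite-horizon statement, Proposition~\ref{pr:stat} gives $\gamma_\cs(N)>\frac12\sqrt n\,\gamma$ for large $N$.
Each requirement in~\eqref{eq:req} implies~\eqref{eq:ind}, so $\beta_\cs(p)\ge\gamma_\cs(N)\Phi^{-1}(1-p)$.
The nonlinear feedback gives $\max_{k<N}\|z_k\|_\infty\le\gamma|W|$.
As $p\to0$, both the $(1-p)$-quantile of $|W|$ and $\CVaR_p(|W|)$ are $(1+o(1))\Phi^{-1}(1-p)$.
The claim follows.
\end{proof}

\begin{Remark}
The number $\bar\gamma_\cs$ is also the best energy-to-peak (generalized $H_2$~\cite{Rotea}) gain from $|w|$ to $\sup_k\|z_k\|_\infty$ achievable by static linear state feedback.
Every causal controller has gain at least $\bar\gamma_\star$, and the controller above has gain at most $\gamma$.
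Under Assumption~\ref{as:lti}, the largest possible advantage of nonlinear feedback in this deterministic problem is therefore of exact order $\sqrt n$ as well.
\end{Remark}

\subsection{Chance Constraints with a Fixed Risk}

Let $x_{k+1}=x_k+u_k+w_k$ be scalar, with $x_0=0$ and $z_k=(x_k,\ell u_k)$ for some $\ell>0$.
Fix $p<1/2$.
At each step, independently, apply $u_k=-x_k$ with probability $p$ and $u_k=0$ otherwise.
Then $\Pr(u_k\ne0)\le p$ and $\E x_k^2\le1/p$.
Chebyshev's inequality gives $\bar\beta_\star(p)\le1/p$ for every $\ell$.

Under $u_k=-\alpha x_k$ with $0<\alpha<2$, the stationary standard deviations of the two outputs have product $\ell/(2-\alpha)$.
Thus $\bar\gamma_\cs^2\ge\ell/2$, and $\bar\beta_\cs(p)/\bar\beta_\star(p)$ is unbounded as $\ell\to\infty$.
By Proposition~\ref{pr:stat}, the same happens over long finite horizons.
Hence Theorem~\ref{th:risk}a) cannot hold with a threshold on $p$ that is independent of the problem.
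The reason is that a chance constraint permits rare inputs of unlimited size.

\section{Conclusions}\label{sec:end}

For linear Gaussian systems with perfect state information and two-sided constraints, the worst-case loss in constraint width from using covariance steering is of order $\sqrt n$.
This holds for CVaR constraints at every level and for chance constraints with small risk, with a factor that is the same for all horizons.
For stabilizable time-invariant systems with bounded symmetric constraints and zero initial state, covariance assignment is therefore necessary up to this factor in the limit of small risk.
In that limit, a deterministic game gives the exact threshold.

The converse concerns feasibility: it does not say that the affine policy matches the cost of the nonlinear one.
It does not cover one-sided constraints, and the gap between the constants $1/2$ and $990$ is wide.
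The controller of Theorem~\ref{th:exact} requires a nearly optimal policy for a finite-horizon game, and we make no claim that such a policy can be computed efficiently.

\end{document}
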